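# Shallow and deep ReLU networks on the whole Euclidean space: the degree of approximation under a sublinear weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and Poggio showed that a function in their smoothness class of order $\gamma$ on $\mathbb R^q$ can be approximated by a ReLU network with $n$ units, with error $O(n^{-\gamma/q})(1+|x|)$ at the point $x$. We keep the class, replace $1+|x|$ by $(1+|x|)^\beta$, and find the best exponent of $1/n$ for all $q\ge2$, $0<\gamma\le1$ and $0\le\beta\le1$. A power rate is possible exactly when $\beta>1-2\gamma$, and the exponent is then
$$\min\left\{\frac{\gamma(q+3)}{2q},\ \frac{\gamma(q+2)-2(1-\beta)}{2(q-1)},\ 2\gamma-(1-\beta)\right\}.$$
Inside the first two regimes, the upper and lower bounds agree up to constants. Elsewhere they agree up to a power of $\log n$. For $\gamma>1/2$, the upper bounds extend to the output of a deep network.

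## 1. Introduction

A ReLU network is defined at every point of the Euclidean space, and the inputs to the nodes of a deep network need not lie in a cube known in advance. For this reason, Mhaskar and Poggio [13] studied approximation on all of $\mathbb R^q$. Their first main theorem allows the error to grow like $|x|$, which is the growth of a single unit. Later work [10, 11, 12, 14] improves the rate of convergence under this weight.

The smoother functions in their classes are bounded, however, and for them such an estimate says nothing at distant points. Two questions arise:

- How much of the weight can be removed without slowing the convergence?
- What is the best rate when still more of it, or all of it, is removed?

We answer both questions for every order of smoothness. There are two transitions, at $\beta=1-3\gamma/(2q)$ and, when $q\ge3$, at $\beta=1-3\gamma/2$. The main tool is a theorem that lets us prescribe the accuracy of a network separately on each ball of a given family.

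Section 2 recalls the smoothness classes and reviews earlier work. The results for shallow networks are stated in Section 3, and those for deep networks in Section 4. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. Weights and smoothness

In Sub-section 2.1 we describe the classes of [13]. In Sub-section 2.2 we review what is known about their approximation.

### 2.1 The classes

Let $q\ge2$. Let $\mathcal R_{n,q}$ be the set of networks $x\mapsto\sum_{i=1}^n a_i|v_i\cdot x+b_i|$ on $\mathbb R^q$, with no restriction on the parameters. We write
$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad \|f\|_{(\beta)}=\sup_{x\in\mathbb R^q}\frac{|f(x)|}{\langle x\rangle^{\beta}}.$$

On a sphere $\mathbb S^d\subset\mathbb R^{d+1}$, the uniform probability measure is denoted by $\mu$, and the norm of $L^p(\mu)$ by $\|\cdot\|_p$. An even function on a sphere is always extended to the ambient space by $F(cu)=|c|F(u)$. The cosine transform is
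$$\mathcal Cg(u)=\int|u\cdot v|\,g(v)\,d\mu(v).$$
On $\mathbb S^d$, it multiplies spherical harmonics of even degree $\ell$ by numbers $m_\ell$ with
$$|m_\ell|\sim(1+\ell)^{-(d+3)/2};\tag{2.1}$$
see [2, 11]. Here $A\lesssim B$ means $A\le CB$, where $C$ depends only on fixed parameters such as $q,\gamma,\beta$, and $A\sim B$ means $A\lesssim B\lesssim A$. We put $s=(q+3)/2$.

Points of $\mathbb R^{q+1}$ are written $u=(y,t)$, with $t\in\mathbb R$. The formula $f(x)=F(x,1)$ identifies the continuous functions $f$ with $f(x)=o(|x|)$ at infinity and the continuous even functions $F$ on $\mathbb S^q$ that vanish on the equator $t=0$. We have $\|f\|_{(1)}=\|F\|_\infty$. For such $f$, let
$$K(f,\delta)=\inf_g\{\|F-\mathcal Cg\|_\infty+\delta\|g\|_\infty\},\qquad 
\|f\|_{W_{\gamma,q}}=\|F\|_\infty+\sup_{0<\delta<1}\frac{K(f,\delta)}{\delta^\gamma}.$$
The infimum is over continuous even $g$ such that $g$ and $\mathcal Cg$ both vanish on the equator.

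The class $W_{\gamma,q}$ on which this norm is finite is the class $W_{w,\gamma,q}$ of [13], where the "derivative" is the inverse of $\mathcal C$. If $\gamma>1$, it contains only $0$. We therefore take $0<\gamma\le1$ and study
$$E_n(\gamma,\beta,q)=\sup_{\|f\|_{W_{\gamma,q}}\le1}\ \inf_{P\in\mathcal R_{n,q}}\|f-P\|_{(\beta)}.$$

### 2.2 Earlier work

Theorem 3.1 of [13] states that $E_n(\gamma,1,q)\lesssim n^{-\gamma/q}$. For $\gamma=\beta=1$, Mhaskar obtained $n^{-2/q}$ by an explicit construction [11], and $n^{-s/q}$ up to a logarithm by a probabilistic one [12].

The strongest bound comes from the approximation of zonoids. Matoušek [10], for $q\ge4$, and Siegel [14], in all dimensions, showed that $\mathcal Cg$ can be approximated uniformly on $\mathbb S^q$ with $n$ units and error $\lesssim n^{-s/q}\|g\|_1$. The connection with networks is due to Bach [1]. It follows at once that
$$E_n(\gamma,1,q)\lesssim n^{-\gamma(q+3)/(2q)}.\tag{2.2}$$
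For zonoids, the exponent $s/q$ is optimal [2].

Without a weight, van Nuland [16] proved a density theorem for continuous functions vanishing at infinity. He also noted that a nonzero shallow network never vanishes at infinity when $q\ge2$, so we do not consider $\beta<0$. Rates on bounded domains are given in [9, 17], and rates in Gaussian Sobolev norms in [8]. These works do not determine $E_n(\gamma,\beta,q)$ for $\beta<1$.

## 3. Shallow networks

Sub-section 3.1 contains the main theorem. Sub-section 3.2 contains the local estimate behind its upper bounds.

### 3.1 The degree of approximation

Define
$$\alpha_1=\frac{\gamma(q+3)}{2q},\qquad \alpha_2=\frac{\gamma(q+2)-2(1-\beta)}{2(q-1)},\qquad \alpha_3=2\gamma-(1-\beta),$$
and let $\alpha=\alpha(\gamma,\beta,q)$ be the least of these numbers.

**Theorem 3.1.** *Let $q\ge2$, $0<\gamma\le1$, $0\le\beta\le1$ and $n\ge2$. Write $E_n=E_n(\gamma,\beta,q)$.*

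(a) *If $\beta>1-3\gamma/(2q)$, then $E_n\sim n^{-\alpha_1}$.*

(b) *If $1-3\gamma/2<\beta<1-3\gamma/(2q)$, then $E_n\sim n^{-\alpha_2}$. For $q=2$, the first inequality may be weakened to $\beta>1-2\gamma$.*

(c) *For every $\beta>1-2\gamma$, there is a constant $c$ such that*
$$n^{-\alpha}(\log n)^{-c}\lesssim E_n\lesssim n^{-\alpha}(\log n)^{c}.$$
*In the range $1-2\gamma<\beta\le1-3\gamma/2$, one has $\alpha=\alpha_3$.*

(d) *If $\beta=1-2\gamma$, then $E_n\gtrsim(\log n)^{-\gamma}$. If $\beta<1-2\gamma$, then $E_n=\infty$.*

We make some remarks on these estimates.

1. For $\beta=1$, the upper bound is the known estimate (2.2). Part (a) gives the same rate in strictly stronger norms, and part (b) shows that its threshold cannot be lowered.
2. If $1-3\gamma/2<\beta<1$, then $\alpha>\gamma/2\ge\gamma/q$. Both the norm and the rate of [13, Theorem 3.1] are then improved, under the same hypothesis.
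3. With no weight, a power rate is possible exactly when $\gamma>1/2$. For $1/2<\gamma\le2/3$, the exponent is $2\gamma-1$ in every dimension.
4. Siegel [14] also approximates gradients. For $\gamma=1$, the spherical form of his estimate, combined with (5.2) below, would give the exponent $\frac12+\frac{1+2\beta}{2q}$. This is smaller than $\alpha$ for every $\beta<1$.

### 3.2 Prescribing the accuracy locally

For real $k\ge1$, let $\Sigma_k$ be the set of functions $u\mapsto\sum_i a_i|u\cdot w_i|$ on $\mathbb R^{q+1}$ with at most $k$ terms.

**Theorem 3.2.** *Let $k\ge1$ be an integer. Let $B_1,\dots,B_J$ be closed balls in $\mathbb R^{q+1}$, with centers $u_j\in\mathbb S^q$ and radii $r_j\ge1/k$. Assume one of the following.*

(a) *$G=\mathcal Cg$, $M=\|g\|_2<\infty$, and $J\le k$.*

(b) *$G$ is an even spherical polynomial of degree at most $L$, where $L\ge1$, $M=L^s\|G\|_2$, and $r_j\ge1/L$ for all $j>k$.*

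*Put $\Lambda_j=1+\log^+(j/k)$. Then there is $Q\in\Sigma_{Ck}$, with $C=C(q)$, such that*
$$r_j^{-1}\max_{B_j}|G-Q|+\operatorname{Lip}(G-Q;B_j)\lesssim M\Lambda_j\sqrt{r_j/k},\qquad j=1,\dots,J.$$

Covering the sphere by equal balls recovers the rate $k^{-s/q}$. We will use balls that shrink towards the equator, which corresponds to infinity in $\mathbb R^q$. Part (b) allows far more balls than units, and this is what makes the case $\gamma<1$ accessible.

## 4. Deep networks

This section transfers the upper bounds to compositional functions. As in [13], let $\mathcal G$ be a finite directed acyclic graph with one sink. A node $v$ has $d(v)\ge2$ inputs, each of which is a coordinate of $x\in\mathbb R^q$ or the output of another node. A family of constituent functions $f_v:\mathbb R^{d(v)}\to\mathbb R$ determines a function $f^*$ on $\mathbb R^q$, the output of the sink. In the same way, networks $P_v$ determine a deep network $P^*$.

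Theorem 4.1 of [13] bounds the sum of the weighted errors of the constituents by $O(n^{-\gamma/d})$, where $d=\max_v d(v)$ and $\gamma\ge1$. We estimate the error of the output.

**Theorem 4.1.** *Let $1/2<\gamma\le1$, $0\le\beta\le1$ and $f_v\in W_{\gamma,d(v)}$. For $n\ge2$, there are $P_v\in\mathcal R_{n,d(v)}$ such that*
$$\|f^*-P^*\|_{(\beta)}\lesssim n^{-\alpha(\gamma,\beta,d)}(\log n)^c.$$
*The constant depends also on $\mathcal G$ and on a bound for the norms of the $f_v$. One may take $c=0$ whenever part (a) or (b) of Theorem 3.1 applies in dimension $d$.*

At $\beta=0$, shallow networks may fail completely on the same targets. Van Nuland [16] found a separation of this kind for sigmoidal activations. The next statement shows that it occurs within the present classes.

**Proposition 4.2.** *There is a function $f^*\ne0$ on $\mathbb R^4$, given by a binary tree with three constituents in $W_{1,2}$, such that $\|f^*-P\|_{(0)}\ge\|f^*\|_{(0)}$ for every $n$ and every $P\in\mathcal R_{n,4}$.*

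By Theorem 4.1, a deep network with $3n$ units approximates this function within $O(1/n)$, uniformly on $\mathbb R^4$.

## 5. Proofs

### 5.1 Theorem 3.2

We thin a discrete measure by repeated partial coloring and chaining. This scheme, and the subtraction of a local linear part, come from [10, 14]. Our modification is to control the measure of each set in a prescribed family, so that each ball receives its own error bound.

We use two published results.

*Partial coloring* [7]. Let $a_j\in\mathbb R^m$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then there is $z\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that $|z\cdot a_j|\le c_j|a_j|$ for all $j$. We call $c_j$ the threshold of $a_j$. In [7], the family is finite and the coordinates are arbitrarily close to $\pm1$. Compactness gives the stated form, for countable families.

*VC classes* [15, Sections 2.4 and 2.6]. Let $\mathcal F$ be a countable family of functions bounded in modulus by $\Phi$, whose subgraphs have VC dimension at most $D$. For any finite measure and $l\ge1$, the family has an $L^2$ net of radius $2^{-l}\|\Phi\|_{L^2}$ with at most $2^{pl}$ elements, where $p=p(D)$. Moreover, $g\mathcal F$ satisfies the uniform law of large numbers whenever $g\Phi$ is integrable.

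**Lemma 5.1.** *Let $\pi$ be a probability measure, $\int g^2d\pi\le1$, and $k\ge1$ an integer. Let $U$ be a set of at most $k$ bounded measurable functions. For $j\le J$, let $\mathcal F_j$ be a countable family of measurable functions satisfying $|\phi|\le1_{S_j}$, whose subgraphs have VC dimension at most $D$. For every $\epsilon>0$, there is a positive measure $\tau$ supported on at most $128k$ points such that*
$$\Big|\int g\phi\,d(\tau-\pi)\Big|\le
\begin{cases}\epsilon,&\phi\in U,\\[1mm]
C(D)\,\Lambda_j\sqrt{(\pi(S_j)+1/k)/k},&\phi\in\mathcal F_j,\end{cases}$$
*where $\Lambda_j=1+\log^+(j/k)$.*

*Proof.* By the law of large numbers, there is an empirical measure $\tau$ for which all these errors are at most $\min(\epsilon,1/k)$, and
$$\int(1+g^2)\,d\tau\le3,\qquad \tau(S_j)\le\pi(S_j)+1/k.$$

Suppose that $\tau=\sum_i\tau_i\delta_{\theta_i}$ has $N>128k$ atoms. Write $g_i=g(\theta_i)$ and
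$$I=\{i:\tau_i(1+g_i^2)\le6/N\},\qquad \rho_j=(6\tau(S_j)/N)^{1/2}.$$
Then $|I|\ge N/2$. We apply partial coloring in $\mathbb R^I$ to three groups of vectors, with $B=B(D)$ a large constant.

1. The vector $(\tau_i(1+g_i^2))$ and the vectors $(\tau_ig_i\phi(\theta_i))$, $\phi\in U$, have threshold $0$.
2. The vector $(\tau_i1_{S_j}(\theta_i))$, whose length is at most $\rho_j$, has threshold $B\sqrt{\Lambda_j}$.
3. The vectors $(\tau_ig_i\phi(\theta_i))$, $\phi\in\mathcal F_j$, have length at most $\rho_j$. The VC bound for the measure $\sum_I\tau_i^2g_i^2\delta_{\theta_i}$ gives a $2^{-l}\rho_j$-net for them with at most $2^{pl}$ points. For $l=0$, use the net $\{0\}$. Each difference of length at most $3\cdot2^{-l}\rho_j$ between points of the nets at levels $l$ and $l-1$ has threshold $B\sqrt{l\Lambda_j}$.

Since $l\Lambda_j\ge(l+\Lambda_j)/2$, for large $B$ the sum in the hypothesis is at most
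$$k+1+\sum_je^{-2\Lambda_j}\le3k\le|I|/16.$$
Let $z$ be the resulting vector, extended by zero outside $I$. After changing its sign if necessary, at least $N/8$ of its coordinates equal $-1$. The positive measure $\tau'=\sum_i(1+z_i)\tau_i\delta_{\theta_i}$ therefore has at most $7N/8$ atoms.

By the first group, $\tau'$ and $\tau$ give the same integrals to $1+g^2$ and to $g\phi$, $\phi\in U$. The second group gives
$$\sqrt{\tau'(S_j)}\le\sqrt{\tau(S_j)}+2B\sqrt{\Lambda_j/N}.$$
Summing along the nets in the third group gives
$$\Big|\int g\phi\,d(\tau'-\tau)\Big|\lesssim\sqrt{\Lambda_j\tau(S_j)/N},\qquad\phi\in\mathcal F_j.\tag{5.1}$$

Repeat this step until at most $128k$ atoms remain. Over all steps, $\sum N^{-1/2}\lesssim k^{-1/2}$. Hence $\tau(S_j)\lesssim\pi(S_j)+\Lambda_j/k$ throughout, and summing (5.1) proves the lemma. $\square$

*Proof of Theorem 3.2.* We first write
$$G(u)=\int\varphi(u,\theta)g(\theta)\,d\pi(\theta),\qquad\|g\|_{L^2(\pi)}\lesssim M.$$
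In case (a), take $\theta=v$, $\pi=\mu$ and $\varphi=|u\cdot v|$.

In case (b), let $\varepsilon=c/L$, with $c=c(q)$ small. Let $\theta=(v,a)$, where $v$ is uniform on $\mathbb S^q$ and $a$ is uniform on the sphere of radius $\varepsilon$ in $v^\perp$. Put
$$\varphi(u,\theta)=\tfrac12|u\cdot(v+a)|+\tfrac12|u\cdot(v-a)|-|u\cdot v|=(|u\cdot a|-|u\cdot v|)_+.$$
For $|u|=1$, the average over $a$ is a nonnegative function of $u\cdot v$. It is supported where $|u\cdot v|\le\varepsilon$, and its integral in $v$ is $\sim\varepsilon^2$.

By the Funk–Hecke formula, the multiplier of this kernel in degree $\ell$ is its integral against $p_\ell(u\cdot v)$, where $p_\ell$ is the ultraspherical polynomial with $p_\ell(1)=1$. For even $\ell$,
$$p_\ell(z)=p_\ell(0)\,{}_2F_1\!\left(-\tfrac\ell2,\tfrac{\ell+q-1}2;\tfrac12;z^2\right),\qquad|p_\ell(0)|\sim(1+\ell)^{-(q-1)/2}.$$
The ratio of consecutive terms of this series is at most $\ell(\ell+q)z^2$ in modulus. Thus $p_\ell(z)/p_\ell(0)\ge1/2$ for $\ell\le L$ and $|z|\le\varepsilon$. The even multipliers up to degree $L$ therefore have modulus $\gtrsim L^{-2-(q-1)/2}=L^{-s}$. Dividing the expansion of $G$ by them gives the required $g=g(v)$.

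In both cases, $\varphi=\sum_ic_i|u\cdot w_i(\theta)|$ has at most three terms, $\sum|c_i|\le2$, $1\le|w_i|\le2$, and each $w_i/|w_i|$ is uniformly distributed. For $j\le k$, put
$$A_j(\theta)=\sum_ic_i\operatorname{sgn}(u_j\cdot w_i)w_i,\qquad S_j=\{\theta:|u_j\cdot w_i|\le r_j|w_i|\text{ for some }i\}.$$
For $j>k$, put $A_j=0$ and $S_j=\{\theta:|u_j\cdot v|\le3r_j\}$. In either case, $\pi(S_j)\lesssim r_j$.

Let $\varphi_j(u,\theta)=\varphi(u,\theta)-u\cdot A_j(\theta)$. For $u,u'\in B_j$,
$$|\varphi_j(u,\cdot)|\le8r_j1_{S_j},\qquad|\varphi_j(u,\cdot)-\varphi_j(u',\cdot)|\le8|u-u'|1_{S_j}.$$
For $j\le k$, this holds because $\varphi_j(u_j,\cdot)=0$ and, outside $S_j$, no $u\cdot w_i$ changes sign on $B_j$. For $j>k$, it holds because $|u\cdot a|\le(1+r_j)\varepsilon\le2r_j$ on $B_j$.

Let $\mathcal F_j$ consist of the functions
$$\frac{\varphi_j(u,\cdot)}{8r_j},\qquad\frac{\varphi_j(u,\cdot)-\varphi_j(u',\cdot)}{8|u-u'|},$$
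where $u\ne u'$ run through a countable dense subset of $B_j$. Their subgraphs belong to one semialgebraic family, with parameters $u,u',u_j,r_j$. Their VC dimension is therefore bounded in terms of $q$ [5].

Normalize $g$ and apply Lemma 5.1 with $(q+1)k$ in place of $k$, taking for $U$ the coordinates of the $A_j$, $j\le k$. Set $Q(u)=\int\varphi(u,\cdot)g\,d\tau$. Then
$$G(u)-Q(u)=\int\varphi_j(u,\cdot)g\,d(\pi-\tau)+u\cdot\int A_jg\,d(\pi-\tau).$$
The first term satisfies the required bounds on $B_j$, since $r_j\ge1/k$. The second is linear, with arbitrarily small coefficients. $\square$

### 5.2 Theorem 3.1: upper bounds

Assume $\beta>1-2\gamma$, and put
$$\sigma=1-\beta,\qquad\lambda=\frac3{2q},\qquad\kappa=\frac{3\gamma}2-\sigma,\qquad\nu=\gamma-\frac\sigma\lambda.$$
Then $s/q=\frac12+\lambda$, and
$$\alpha_1=\frac{\gamma s}q,\qquad\alpha_2=\frac\gamma2+\frac\kappa{q-1}=\alpha_1+\frac{\nu\lambda}{q-1},\qquad\alpha_3=\frac\gamma2+\kappa>0.$$
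Part (a) is the case $\nu>0$. Part (b) is the case $\nu<0$, with $\kappa>0$ or $q=2$.

For an even function $G$ on $\mathbb S^q$, define
$$[G]=\sup_{(y,t)\in\mathbb S^q,\ t>0}\frac{|G(y,t)-G(y,0)|}{t^\sigma},\qquad e_k(G)=\inf_{Q\in\Sigma_k}[G-Q].$$
Clearly $e_{k+k'}(G+G')\le e_k(G)+e_{k'}(G')$. If $Q\in\Sigma_k$, the network $P(x)=Q(x,1)-Q(x,0)$ has at most $2k$ units. Since $F$ vanishes on the equator and $t=1/\langle x\rangle$,
$$\|f-P\|_{(\beta)}=[F-Q].\tag{5.2}$$
It therefore suffices to estimate $e_k(F)$.

For real $k\ge1$, let $h_0=k^{-1/(q-1)}$. Call the numbers $h_0,2h_0,4h_0,\dots$ that are less than $2$ *heights*. Sums over $h$ run over the heights. Put
$$\Gamma(H)=\sum_{h\le H}h^{1-\sigma/\lambda}.$$
If $L\ge1$ and $k\ge L^{q-1}$, then $H=k/L^q\ge\max(h_0,1/L)$. If also $H\le2$, some height lies in $[H/2,H]$, and so
$$k^{-1/2}L^{-3/2}H^{-\sigma}=k^{-s/q}H^{\lambda-\sigma}\lesssim k^{-s/q}\Gamma(H)^\lambda.\tag{5.3}$$

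**Lemma 5.2.** *There is $C_1=C_1(q)$ with the following properties.*

(a) *For $g\in L^2(\mu)$, $\ e_{C_1k}(\mathcal Cg)\lesssim\|g\|_2\,k^{-s/q}\Gamma(2)^\lambda$.*

(b) *Let $\sigma>0$, let $G$ be an even polynomial of degree at most $4L$, and put $M=L^s\|G\|_2$. If $k\ge L^{q-1}$, then*
$$e_{C_1k}(G)\lesssim Mk^{-s/q}\Gamma(k/L^q)^\lambda.$$

(c) *For the same $\sigma$, $G$ and $M$, if $L\le k\le L^{q-1}$, then*
$$e_{C_1k}(G)\lesssim Mk^{-1/2}L^{\sigma-3/2}\log(eL^{q-1}/k).$$

*Proof.* Divide the upper hemisphere into the zones $Z_{h_0}=\{0\le t\le h_0\}$ and $Z_h=\{h/2<t\le h\}$ for $h>h_0$. For $r_h\le h$, the zone $Z_h$ can be covered by $\lesssim hr_h^{-q}$ balls of radius $r_h$ centered on the sphere. We will have $r_{h_0}=h_0$. Double all the radii, and list the balls by increasing $h$.

Suppose that an even function $R$ satisfies $|R|\le\Delta_h$ on each $Z_h$, and has Lipschitz constant at most $\Delta_{h_0}/h_0$ on the balls of the lowest zone. Then
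$$[R]\lesssim\max_h\Delta_hh^{-\sigma}.\tag{5.4}$$
Indeed, if $t\le h_0$, the points $(y,t)$ and $(y,0)$ lie in one such ball. If $t>h_0$, use $|R(y,0)|\le\Delta_{h_0}$, which follows from homogeneity.

In part (a), put $H=2$, $G=\mathcal Cg$ and $M=\|g\|_2$. In part (b), put $H=k/L^q$. For $h\le H$, choose
$$r_h=\min\{h,\ (\Gamma(H)/k)^{1/q}h^{2\sigma/3}\}.$$
Since $\Gamma(H)\ge h_0^{1-\sigma/\lambda}$ and $h_0/k=h_0^q$, we have $r_h\ge r_{h_0}=h_0\ge1/k$. The number of balls in these zones is
$$\lesssim\sum_{h\le H}\Big(h^{1-q}+\frac{k\,h^{1-\sigma/\lambda}}{\Gamma(H)}\Big)\lesssim k.$$
Heights $h>H$ occur only in part (b), and for them we take $r_h=1/L\ge1/k$. The number of balls up to such a height is $\lesssim kh/H$.

Apply Theorem 3.2 with an integer $k'\sim k$ that is at least $k$ and at least the number of balls with $h\le H$. For $R=G-Q$, it gives
$$\Delta_hh^{-\sigma}\lesssim
\begin{cases}
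Mk^{-1/2}r_h^{3/2}h^{-\sigma}\le Mk^{-s/q}\Gamma(H)^\lambda,&h\le H,\\
Mk^{-1/2}L^{-3/2}h^{-\sigma}\log(eh/H),&h>H.
\end{cases}$$
As $\sigma>0$ in part (b), we have $h^{-\sigma}\log(eh/H)\lesssim H^{-\sigma}$ for $h>H$. Parts (a) and (b) now follow from (5.3) and (5.4).

For part (c), start the heights at $1/L$ instead of $h_0$, and take every $r_h=1/L$. The number of balls up to height $h$ is $\lesssim hL^q$. Theorem 3.2(b), with $\lceil k\rceil$ in place of $k$, gives
$$\Delta_h\lesssim Mk^{-1/2}L^{-3/2}\big(\log(eL^{q-1}/k)+\log(hL)\big).$$
The claim follows from (5.4). $\square$

We now decompose $F$ by degree, using standard facts from [3]. For $L=1,2,4,\dots$, let $V_L$ be the de la Vallée Poussin means. These are multiplier operators, uniformly bounded in the uniform and $L^2$ norms. They reproduce polynomials of degree at most $L$ and take values in the polynomials of degree at most $2L$. Put $F_1=V_1F$ and $F_L=V_LF-V_{L/2}F$ for $L\ge2$.

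Let $\|f\|_{W_{\gamma,q}}\le1$. For each $0<\delta\le1$, there is $g$ with
$$\|F-\mathcal Cg\|_\infty\le2\delta^\gamma,\qquad\|g\|_\infty\le2\delta^{\gamma-1}.\tag{5.5}$$
The gradient of $\mathcal Cg$ is $\int v\operatorname{sgn}(u\cdot v)g(v)\,d\mu(v)$. It is Lipschitz on the sphere with constant $\lesssim\|g\|_\infty$, because the signs at $u$ and $u'$ differ on a set of measure $\lesssim|u-u'|$. By Jackson's theorem and (2.1), we can therefore write $F_L=A+B$, with even polynomials $A,B$ of degree at most $2L$ and
$$\|A\|_\infty\lesssim\delta^\gamma,\qquad\|B\|_2\lesssim L^{-s}\delta^{\gamma-1},\qquad\|B\|_\infty\lesssim L^{-2}\delta^{\gamma-1}.\tag{5.6}$$

By Bernstein's inequality, the extension of any even polynomial $A$ of degree at most $2L$ has Lipschitz constant $\lesssim L\|A\|_\infty$. Hence $[A]\lesssim L^\sigma\|A\|_\infty$. Taking $\delta=L^{-2}$ in (5.6), we obtain
$$\|F_L\|_\infty\lesssim L^{-2\gamma},\qquad[F_L]\lesssim L^{-\alpha_3},\qquad\Big[F-\sum_{L\le n}F_L\Big]\lesssim n^{-\alpha_3}.\tag{5.7}$$
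In particular, $[F]\lesssim1$, so constant factors in the number of units do not matter.

**Lemma 5.3.** *Let $\sigma>0$, $k\ge1$ and $H=k/L^q$. Then*
$$e_{C_1k}(F_L)\lesssim k^{-\alpha_1}\Big(\sum_{h\le H}(h/H)^{1-\gamma}h^\nu\Big)^\lambda\qquad\text{if }k\ge L^{q-1},\tag{5.8}$$
$$e_{C_1k}(F_L)\lesssim k^{-\gamma/2}L^{-\kappa}\log(eL^{q-1}/k)\qquad\text{if }k\le L^{q-1}.\tag{5.9}$$

*Proof.* Use (5.6) with
$$\delta=k^{-1/2}L^{-3/2}=L^{-s}H^{-1/2}=k^{-s/q}H^\lambda.$$
If $L\le k\le L^{q-1}$, then (5.9) follows from $[A]\lesssim\delta^\gamma L^\sigma$ and Lemma 5.2(c) applied to $B$. If $k<L$, it follows from (5.7), since $L^{-\alpha_3}\le k^{-\gamma/2}L^{-\kappa}$.

For (5.8), we also approximate the part of $A$ near the equator. Let $p$ be the least odd integer with $p\ge1/H$, and put
$$\chi(t)=\frac{\sin(p\arcsin t)}{pt}.$$
This is an even polynomial of degree $p-1\le2L$, with $\chi(0)=1$ and $|\chi(t)|\le\min(1,1/(p|t|))$. Thus $\|\chi\|_2\lesssim H^{1/2}$, and
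$$L^s\|B+\chi A\|_2\lesssim\delta^{\gamma-1}+L^s\delta^\gamma H^{1/2}=2\delta^{\gamma-1}.$$

If $H\ge1$, then $\chi=1$. Otherwise, Bernstein's inequality gives $|1-\chi(t)|\lesssim\min(1,|t|/H)$, and hence $[(1-\chi)A]\lesssim\delta^\gamma H^{-\sigma}$. Apply Lemma 5.2(b) to $B+\chi A$, and (5.3) to the remainder. This gives
$$e_{C_1k}(F_L)\lesssim\delta^{\gamma-1}k^{-s/q}\Gamma(H)^\lambda=k^{-\alpha_1}\big(H^{\gamma-1}\Gamma(H)\big)^\lambda,$$
which is (5.8). $\square$

*Proof of the upper bounds.* If $\sigma=0$, use (5.5) with $\delta=n^{-s/q}$, together with Lemma 5.2(a). So let $\sigma>0$. By (5.7), we may discard the blocks with $L>n$. We will use the identity $k^{-\alpha_1}h_0^{\nu\lambda}=k^{-\alpha_2}$.

*Part (c).* Take $k=n$ for each of the $O(\log n)$ blocks. The sum in (5.8) has $O(\log n)$ terms, each $\lesssim\max(1,h_0^\nu)$. In (5.9), the quantity $n^{-\gamma/2}L^{-\kappa}$ is monotone in $L$. It equals $n^{-\alpha_2}$ at $L=n^{1/(q-1)}$ and $n^{-\alpha_3}$ at $L=n$. Thus $O(n\log n)$ units give an error $\lesssim n^{-\alpha}(\log n)^2$, which suffices.

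*Part (a).* Here $\nu>0$, so $\Gamma(2)\lesssim1$. Let $L_0$ be the largest power of $2$ not exceeding $n^{1/q}$. By (2.1) and (5.5) with $\delta=L_0^{-s}$, we have $V_{L_0}F=\mathcal Cg_0$, where $\|g_0\|_2\lesssim L_0^{(1-\gamma)s}$. Lemma 5.2(a) gives $e_{C_1n}(V_{L_0}F)\lesssim n^{-\alpha_1}$.

For the other blocks, there is $c>0$ such that
$$e_{C_1k}(F_L)\lesssim k^{-\alpha_1}(k/L^q)^c,\qquad1\le k\le L^q.$$
For $k\ge L^{q-1}$, this holds because the sum in (5.8) is $\lesssim H^\nu$. For $k\le L^{q-1}$, the identity $\kappa=(q-1)\gamma\lambda+\nu\lambda$ bounds (5.9) by a multiple of $k^{-\alpha_1}L^{-\nu\lambda/2}$, and $L^{-q}\le k/L^q$.

For $L_0<L\le n$, choose $k_L=n(L_0/L)^\epsilon$, with $\epsilon>0$ small. Then $k_L\ge1$ and $\sum k_L\lesssim n$. The errors add up to
$$\lesssim n^{-\alpha_1}\sum_{L>L_0}(L_0/L)^{qc-\epsilon\alpha_1}\lesssim n^{-\alpha_1}.$$

*Part (b).* Here $\nu<0$. If $\gamma=1$, let $\delta\to0$ in (5.5). Weak compactness gives $F=\mathcal Cg$ with $\|g\|_2\le2$. Since $\Gamma(2)\lesssim h_0^\nu$, Lemma 5.2(a) gives the result.

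If $\gamma<1$, fix $0<c'<\min(1-\gamma,-\nu)$. The sum in (5.8) is at most
$$\sum_{h\le H}(h/H)^{c'}h^\nu\lesssim h_0^\nu(h_0/H)^{c'},\qquad\text{where }\ h_0/H=(L^{q-1}/k)^{q/(q-1)}.$$
Also, $k^{-\gamma/2}L^{-\kappa}=k^{-\alpha_2}(k/L^{q-1})^{\kappa/(q-1)}$. Hence, for some $c>0$,
$$e_{C_1k}(F_L)\lesssim k^{-\alpha_2}\min(k/L^{q-1},\,L^{q-1}/k)^c.$$
The assumption $\kappa>0$ is needed here only when $k<L^{q-1}$.

Put $L_*=n^{1/(q-1)}$, $\rho_L=\min(L/L_*,L_*/L)$ and $k_L=n\rho_L^\epsilon$, with $0<\epsilon\le1/2$ small. For $L\le n$, we have $k_L\ge1$ and $\sum k_L\lesssim n$. The errors add up to
$$\lesssim n^{-\alpha_2}\sum_L\rho_L^{c/2-\epsilon\alpha_2}\lesssim n^{-\alpha_2}.$$
If $q=2$, then $k_L\ge L$ for all $L\le n$, so the sign of $\kappa$ plays no role. $\square$

### 5.3 Theorem 3.1: lower bounds

We construct one example for each exponent. In this sub-section, $0\le\beta\le1$ is arbitrary. If $F=\mathcal Cg$, with $g$ admissible in the definition of $K$, then $K(f,\delta)\le\min(\|F\|_\infty,\delta\|g\|_\infty)$. Hence
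$$\|f\|_{W_{\gamma,q}}\le2\|F\|_\infty^{1-\gamma}\|g\|_\infty^\gamma.\tag{5.10}$$

The next lemma combines an extreme point argument, familiar from the theory of widths, with the use of test functions that vanish at given nodes, as in lower bounds for cubature [6].

**Lemma 5.4.** *Let $d\ge1$ and $L\ge2$ be integers. There is an even polynomial $g$ on $\mathbb S^d$, odd in the last coordinate, such that*
$$\|g\|_\infty\lesssim1,\qquad\|\mathcal Cg\|_\infty\lesssim L^{-(d+3)/2},$$
*and with the following property. For any $n\le c(d)L^d$ points of $\mathbb S^d$, there is a smooth even function $\Theta$ that vanishes at these points and satisfies*
$$\int g\Theta\,d\mu\gtrsim1,\qquad\|\Theta\|_{C^j}\le C(d,j)L^j,\quad j=0,1,\dots.$$

*Proof.* Let $Y$ be spanned by the harmonics of even degree in $[L,2L]$ that are odd in the last coordinate. Degree $\ell$ contributes $\binom{\ell+d-2}{d-1}$ dimensions, so $\dim Y\gtrsim L^d$. Let $X$ be a maximal $1/(4L)$-separated set on the sphere. By Bernstein's inequality, $\|p\|_\infty\le2\max_X|p|$ for $p\in Y$.

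Take for $g$ a vertex of the polytope
$$\{p\in Y:\ |p|\le1\ \text{ and }\ L^{(d+3)/2}|\mathcal Cp|\le1\ \text{ on }X\}.$$
Both uniform bounds follow. At least $\dim Y$ constraints are active at $g$, so one of $g$ and $L^{(d+3)/2}\mathcal Cg$ has modulus $1$ at $\gtrsim L^d$ points of $X$. Its modulus is at least $1/2$ on the disjoint open caps of radius $1/(8L)$ about those points. The two $L^2$ norms are comparable by (2.1), and therefore $\|g\|_2\gtrsim1$.

Remove from the sphere the caps of radius $2/L$ about the given points and their antipodes. Let $\zeta$ be the indicator of the remaining set, smoothed by a nonnegative zonal mollifier of radius $1/L$. Put $\Theta=\zeta g$. Then $\int g\Theta\,d\mu\ge\|g\|_2^2-CnL^{-d}\gtrsim1$ if $c(d)$ is small. The derivative bounds follow from Bernstein's inequality. $\square$

**The exponent $\alpha_1$.** Apply Lemma 5.4 with $d=q$ and $L\sim n^{1/q}$. Both $g$ and $F=\mathcal Cg$ are odd in $t$, so they vanish on the equator. By (5.10), $\|f\|_{W_{\gamma,q}}\lesssim L^{-(1-\gamma)s}$.

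Any $P\in\mathcal R_{n,q}$ equals $Q(\cdot,1)$, where $Q(u)=\sum_ia_i|u\cdot w_i|$ and $w_i\in\mathbb S^q$. Choose $\Theta$ for the points $w_i$, and let $T=\mathcal C^{-1}\Theta$. By (2.1) and interpolation between Sobolev norms of integer order, $\|T\|_2\lesssim L^s$. Moreover,
$$\int(F-Q)T\,d\mu=\int g\Theta\,d\mu-\sum_ia_i\Theta(w_i)\gtrsim1.$$
Thus $\|f-P\|_{(\beta)}\ge\|F-Q\|_\infty\gtrsim L^{-s}$. After normalizing $f$, we obtain
$$E_n\gtrsim n^{-\alpha_1}.\tag{5.11}$$

**Lifting from $\mathbb S^{q-1}$.** The other two examples come from functions on the sphere of directions. The substitution $v=(\omega,-b)/\langle b\rangle$ on $\mathbb S^d$ has Jacobian proportional to $\langle b\rangle^{-d-1}$. Hence, for $x\in\mathbb R^d$,
$$\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}|\omega\cdot x-b|\,p(\omega,b)\,db\,d\mu(\omega)=\mathcal C\tilde g(x,1),\qquad\tilde g(v)=c_d\langle b\rangle^{d+2}p(\omega,b).\tag{5.12}$$

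Fix a smooth radial function $\Psi$ on $\mathbb R^{q-1}$, supported in the unit ball, with integral zero and a strict global maximum at $0$. Write $z=(z_1,z')\in\mathbb R\times\mathbb R^{q-1}$. Fix a smooth radial function $\psi$, compactly supported in $\{0<|z|<1\}$, such that
$$\int\psi(z)\,dz=0,\qquad\int\psi(0,z')\,dz'=0,\qquad\int\Psi(z')\psi(z)\,dz=1.\tag{5.13}$$
Such a function exists because these conditions test $\psi$ against $1$, $1/|z|$ and the spherical mean of $\Psi(z')$. The last is bounded and nonconstant, so the three are linearly independent. Put $\eta(b)=\int\psi(b,z')\,dz'$.

For a continuous even function $g$ on $\mathbb S^{q-1}$, define
$$f_g(x)=(\mathcal Cg*\psi)(x)=\int_{\mathbb S^{q-1}}\!\int_{\mathbb R}|\omega\cdot x-b|\,g(\omega)\eta(b)\,db\,d\mu(\omega),\qquad x\in\mathbb R^q.$$
The corresponding function on $\mathbb S^q$ is $F(y,t)=\int\mathcal Cg(y-tz)\psi(z)\,dz$. It vanishes on the equator, and $\|F\|_\infty\lesssim\|\mathcal Cg\|_\infty$. Its density, given by (5.12), is continuous, even and $\lesssim\|g\|_\infty$ in modulus. This density vanishes on the equator because $\eta(0)=0$. By (5.10),
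$$\|f_g\|_{W_{\gamma,q}}\lesssim\|\mathcal Cg\|_\infty^{1-\gamma}\|g\|_\infty^\gamma.\tag{5.14}$$

**The exponent $\alpha_2$.** As in [4], we use the fact that the Fourier transform of a ridge function is supported on a line. Let $L\ge Cn^{1/(q-1)}$, and take $g$ from Lemma 5.4 with $d=q-1$. Then $\|f_g\|_{W_{\gamma,q}}\lesssim L^{-(1-\gamma)(q+2)/2}$.

The function $\phi=|\cdot|*\eta$ is even, compactly supported and nonzero. Fix a real even Schwartz function $\varrho$ such that $\hat\varrho\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int\phi\varrho=1$. Given $P\in\mathcal R_{n,q}$, choose $\Theta$ for the directions of its nonconstant units. Define a Schwartz function $T$ on $\mathbb R^q$ by
$$\hat T(\xi)=\Theta(\xi/|\xi|)\,\hat\varrho(|\xi|).$$
By the Fourier slice theorem, $\int T(x)p(\omega\cdot x)\,dx=\Theta(\omega)\int p\varrho$ for every continuous $p$ of at most linear growth. Since also $\int\varrho=0$, it follows that
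$$\int TP=0,\qquad\int Tf_g=\int g\Theta\,d\mu\gtrsim1.$$

The derivative bounds on $\Theta$ and Plancherel's theorem give $\|\langle x/L\rangle^{q+2}T\|_{L^2(\mathbb R^q)}\lesssim1$. By the Cauchy–Schwarz inequality, $\int|T|\langle x\rangle^\beta dx\lesssim L^{q/2+\beta}$. Therefore $\|f_g-P\|_{(\beta)}\gtrsim L^{-q/2-\beta}$. After normalization,
$$E_n\gtrsim L^{-(q-1)\alpha_2}\qquad\text{for every integer }L\ge Cn^{1/(q-1)}.\tag{5.15}$$

**The exponent $\alpha_3$.** For $q=2$, we have $\alpha_3=\alpha_2$. So let $q\ge3$, put $d=q-1$, and let $L$ be a large integer. For $\xi\in\mathbb S^d$, let $x^\perp$ be the component of $x\in\mathbb R^q$ orthogonal to $\xi$, and define
$$G_\xi(x)=L^{-2}|x\cdot\xi|\,\Psi\!\left(\frac{Lx^\perp}{x\cdot\xi}\right),$$
with value $0$ when $x\cdot\xi=0$. This function is even and homogeneous, and is supported within angle $1/L$ of $\pm\xi$. We claim that $G_\xi=\mathcal Cg_\xi$, where $g_\xi$ is continuous and even and
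$$|g_\xi(v)|\lesssim(1+L|v\cdot\xi|)^{-1}.\tag{5.16}$$

Fourier inversion in polar coordinates gives $\Psi(y)=\int_{\mathbb S^{d-1}}\phi_0(\omega\cdot y)\,d\mu(\omega)$, where $\hat\phi_0(r)=c|r|^{d-1}\hat\Psi(r)$. Since $\int\Psi=0$, this transform is $|r|^{d+1}$ times a Schwartz function. Thus $|\phi_0^{(j)}(b)|\lesssim\langle b\rangle^{-d-2-j}$ for $j\le2$. Integration by parts gives $\phi_0=\frac12|\cdot|*\phi_0''$, and so
$$L^{-2}\Psi(Ly)=\frac12\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}|\omega\cdot y-b|\,\phi_0''(Lb)\,db\,d\mu(\omega).$$
Apply (5.12), with $\xi$ as the last coordinate direction. It gives $g_\xi(v)=c\langle b\rangle^{d+2}\phi_0''(Lb)$, where $|v\cdot\xi|=|b|/\langle b\rangle$. This function tends to zero at the poles. Since $\langle Lb\rangle/\langle b\rangle\ge\max(1,L|v\cdot\xi|)$, it satisfies (5.16).

Next, we choose at least $L/2$ points $\xi_j\in\mathbb S^d$ such that the lines through them make angles of at least $10/L$ with one another, and
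$$\sup_{\omega\in\mathbb S^d}\sum_j(1+L|\omega\cdot\xi_j|)^{-1}\lesssim\log L.\tag{5.17}$$
To do so, draw $L$ independent uniform points. For fixed $\omega$, the sum has terms in $[0,1]$ and mean $\lesssim\log L$. As $e^z\le1+2z$ on $[0,1]$, its exponential has mean at most $L^C$. Markov's inequality and a union bound over a $1/L$-net give (5.17) with probability at least $3/4$; passing from the net to the sphere changes each term by a factor of at most $2$. The expected number of pairs violating the angle condition is $\lesssim L^{2-d}\le1$. Hence, with positive probability, deleting a bounded number of points gives both properties.

Put $g=\sum_jg_{\xi_j}$. The functions $G_{\xi_j}$ have disjoint supports on the sphere, so $\|\mathcal Cg\|_\infty\lesssim L^{-2}$. By (5.14), (5.16) and (5.17),
$$\|f_g\|_{W_{\gamma,q}}\lesssim L^{-2(1-\gamma)}(\log L)^\gamma.$$

Fix unit vectors $e_j\perp\xi_j$. Let $L\le r\le(1+c_0)L$, with $c_0>0$ small. Within distance $5$ of $r\xi_j$, only the term $G_{\xi_j}$ of $\mathcal Cg$ can be nonzero. Its support shows that $f_g(r\xi_j\pm4e_j)=0$. On the other hand, (5.13) gives
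$$Lf_g(r\xi_j)=\int\frac{r-z_1}L\,\Psi\!\left(\frac{Lz'}{r-z_1}\right)\psi(z)\,dz=1+O(c_0+1/L)\ge\frac12.$$
If $P$ is affine on the segment $I_{j,r}=[r\xi_j-4e_j,\ r\xi_j+4e_j]$, then $|f_g-P|\ge1/(4L)$ at its midpoint or at an endpoint. In that case, $\|f_g-P\|_{(\beta)}\gtrsim L^{-1-\beta}$.

A hyperplane $\omega\cdot x=b$, with $|\omega|=1$, meets $I_{j,r}$ only if $|r\,\omega\cdot\xi_j-b|\le4$. For fixed $j$, such $r$ form a set of length at most
$$\min\Big(L,\frac8{|\omega\cdot\xi_j|}\Big)\le\frac{9L}{1+L|\omega\cdot\xi_j|}.$$
By (5.17), the hyperplanes of a network with $n$ units exclude pairs $(j,r)$ of total length $\lesssim nL\log L$. The total length available is at least $c_0L^2/2$. If $L\ge Cn\log n$, every such network is therefore affine on some $I_{j,r}$. Consequently,
$$E_n\gtrsim L^{-\alpha_3}(\log L)^{-\gamma}\qquad\text{for every integer }L\ge Cn\log n.\tag{5.18}$$

The lower bounds in parts (a)–(c) follow from (5.11), (5.15) and (5.18), with $L$ as small as allowed. For part (d), use (5.15) when $q=2$ and (5.18) when $q\ge3$. Take the least allowed $L$ if $\alpha_3=0$, and let $L\to\infty$ if $\alpha_3<0$. This completes the proof of Theorem 3.1. $\square$

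### 5.4 Results in Section 4

*Proof of Theorem 4.1.* We use the propagation of errors from [13]. Since $\gamma>1/2$, the sum $\sum_LL^{1-2\gamma}$ over powers of $2$ converges. By (5.7) and Bernstein's inequality, every $f_v$ is therefore Lipschitz on all of $\mathbb R^{d(v)}$.

Choose $P_v$ by Theorem 3.1, and put $\epsilon_v=\|f_v-P_v\|_{(\beta)}$. Then $|P_v(z)|\lesssim\langle z\rangle$, uniformly in $n$. Let $z_v$ and $\tilde z_v$ be the inputs to node $v$ in the computations of $f^*(x)$ and $P^*(x)$. By induction along the graph, $|\tilde z_v|\lesssim\langle x\rangle$. Hence
$$|f_v(z_v)-P_v(\tilde z_v)|\lesssim|z_v-\tilde z_v|+\epsilon_v\langle x\rangle^\beta.$$
A second induction gives $\|f^*-P^*\|_{(\beta)}\lesssim\sum_v\epsilon_v$.

If $\kappa>0$, the exponent $\alpha$ is strictly decreasing in the dimension, so logarithms from nodes with $d(v)<d$ are absorbed. If $\kappa\le0$, it does not depend on the dimension, and $c=0$ is claimed only when every $d(v)=2$. $\square$

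*Proof of Proposition 4.2.* On $\mathbb S^2$, the function $ty_1$ is a harmonic of degree $2$ that vanishes on the equator. Hence $h_1(z)=z_1/\langle z\rangle$ belongs to $W_{1,2}$.

The space of functions $y_1y_2\,p(t^2)$, with $\deg p\le2$, is spanned by harmonics of degrees $2$, $4$ and $6$. It is therefore invariant under $\mathcal C^{-1}$. Choose $(a,b)\ne(0,0)$ so that $\mathcal C^{-1}\big(y_1y_2(at^2+bt^4)\big)$ vanishes on the equator; this is one linear condition. Then
$$h_2(z)=z_1z_2\big(a\langle z\rangle^{-3}+b\langle z\rangle^{-5}\big)$$
also belongs to $W_{1,2}$. Put $f^*(x)=h_2(h_1(x_1,x_2),h_1(x_3,x_4))$. The range of $h_2$ on $[-1,1]^2$ is $[-m,m]$, where $m=\|f^*\|_{(0)}>0$.

Let $P=c+\sum_ia_i|v_i\cdot x+b_i|$, with all $v_i\ne0$. We may assume that $P$ is bounded. For a dense set of angles, the vector $\xi=(\cos\theta_1,\sin\theta_1,\cos\theta_2,\sin\theta_2)$ is orthogonal to none of the $v_i$. For such $\xi$ and large $R$,
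$$P(R\xi)+P(-R\xi)=2c+2R\sum_ia_i|v_i\cdot\xi|=2c,$$
where the last equality follows from boundedness. Both $f^*(R\xi)$ and $f^*(-R\xi)$ tend to $h_2(\cos\theta_1,\cos\theta_2)$. Hence
$$\|f^*-P\|_{(0)}\ge\max_{[-1,1]^2}|h_2-c|\ge m.\qquad\square$$

## 6. Conclusion

For the ReLU smoothness classes of Mhaskar and Poggio, the linear weight is larger than necessary. The optimal rate $n^{-\gamma(q+3)/(2q)}$ persists for $\beta>1-3\gamma/(2q)$, and Theorem 3.1 gives the exact exponent for every smaller weight that admits a power rate.

Two matters remain open. First, we have not determined the logarithmic factors on the line $\beta=1-3\gamma/(2q)$ or, when $q\ge3$, in the range $1-2\gamma\le\beta\le1-3\gamma/2$. Second, our networks depend nonlinearly on the target, and we have not shown how to construct them from a comparable number of samples.
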